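# Adapting a good similarity to any covariate shift with a near-linear number of unlabeled points

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(\epsilon,\gamma,\tau)$ framework judges a similarity function by the margin it creates between the classes. Under covariate shift this margin can collapse, and the known transfer guarantees weaken with a divergence between the domains. We determine how much unlabeled target data removes this dependence when the labels are linear in $d$ features. For any target distribution that gives no mass to hyperplanes, our algorithm uses $O(d\log^3 d)$ unlabeled points and $\tilde O(d^3)$ arithmetic operations. It returns a normalized bilinear similarity under which every halfspace has average margin $\Omega(1/d)$. Up to a constant, this is what the Forster transform guarantees when the target is fully known. Thus a constant-factor Forster transform can be learned from a near-linear sample, with no assumption on moments, conditioning or symmetry. We also prove that a guarantee independent of the divergence is impossible with $d-2$ target points and becomes possible with $d-1$.

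## 1 Introduction

Nearest-neighbor rules, kernel machines and landmark-based classifiers see their data through a pairwise similarity. They succeed when that similarity fits the distribution at hand. Similarity learning therefore builds the function from a sample, often within the bilinear family $x^\top Ax'$ [3].

The theory of this approach is due to Balcan, Blum and Srebro [1, 2]. They call a similarity good if most points are closer, by a margin, to landmarks of their own class than to landmarks of the other class. Goodness is a joint property of the similarity, the labels and the input distribution. A change of input distribution can destroy it, since the new points may crowd against the decision boundary.

Dhouib and Redko [4] quantified this effect. They bounded the target goodness of a fixed similarity by its source goodness and an $L_1$ or $\chi^2$ divergence, and suggested that landmarks drawn from the target should do better. In high dimension the $\chi^2$ divergence is often exponentially large or infinite. This raises the question of how many unlabeled target points are needed for a guarantee that contains no divergence at all.

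We answer this question for linear labelings of $\mathbb R^d$, up to logarithmic factors. First, $O(d\log^3d)$ points suffice to recover, up to a constant, the margin that the Forster transform gives for a known target. As far as we know, near-linear bounds for this transform were available only for elliptical distributions. Second, with fewer than $d-1$ points every method fails for large shifts, even between Gaussian domains. The main new tool is a random linear system whose solution assigns the right scale to every point of the target, including those outside the sample.

Section 2 recalls the necessary definitions. Section 3 gives the algorithm and its guarantee, and compares them with earlier work. Section 4 studies the least possible number of target points, and Section 5 lists open questions. The longer proofs are in the Supplementary material.

## 2 Preliminaries

Throughout, $d\ge2$, $0<\delta<1$, labels lie in $\{-1,1\}$, and similarities take values in $[-1,1]$. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order.

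**Definition 1** (Dhouib and Redko [4], after [2]). *A similarity $K$ is $(\epsilon,\gamma)$-good for a data distribution $\mathcal P$ and a landmark distribution $\mathcal R$ if*
$$\mathcal E_{\mathcal P,\mathcal R}(K):=\mathbb E_{x\sim\mathcal P}\Big(1-\frac{y\,g_{\mathcal R}(x)}{\gamma}\Big)_+\le\epsilon,\qquad g_{\mathcal R}(x)=\mathbb E_{x'\sim\mathcal R}[y'K(x,x')].$$

Suppose this holds for a source $\mathcal S$ that dominates the target $\mathcal T$. Lemma 1 of [4] then implies a target loss of at most $\epsilon+\sqrt{\chi^2(\mathcal T\|\mathcal S)\,\mathcal M\,\epsilon}$. Here the worst margin term $\mathcal M$ is the largest loss on the support of $\mathcal S$.

To a positive definite matrix $\Sigma$ we associate a normalized bilinear similarity:
$$\|x\|_\Sigma=\sqrt{x^\top\Sigma^{-1}x},\qquad \phi_\Sigma(x)=\frac{\Sigma^{-1/2}x}{\|x\|_\Sigma},\qquad K_\Sigma(x,x')=\langle\phi_\Sigma(x),\phi_\Sigma(x')\rangle .$$
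A distribution is *non-degenerate* if it gives no mass to any hyperplane through the origin. Every target dominated by a source with a density is non-degenerate.

**Theorem 1** (Tyler [5]; see Forster [6] for finite sets). *For every non-degenerate $\mathcal T$ there is a positive definite $\Sigma_F$ such that $\mathbb E_{\mathcal T}[\phi_{\Sigma_F}\phi_{\Sigma_F}^\top]=I/d$.*

The map $\phi_{\Sigma_F}$ is the Forster transform of $\mathcal T$. It depends on the whole distribution.

## 3 Good similarities for arbitrary target domains

We first state the property required of $\Sigma$, and then obtain it from a sample.

### 3.1 Problem setup

In both domains the label is $y=\operatorname{sign}\langle w,x\rangle$ for the same $w\neq0$. The coordinates of $x$ may themselves be similarities to $d$ source landmarks. The learner receives unlabeled points from an unknown $\mathcal T$.

**Definition 2.** *A positive definite matrix $\Sigma$ is $\lambda$-balanced for $\mathcal T$ if $\mathbb E_{\mathcal T}[\phi_\Sigma\phi_\Sigma^\top]\succeq\lambda I$.*

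Taking traces shows that $\lambda\le1/d$. A balanced matrix serves all labelings at once. Indeed, let $\mathcal R$ be the point mass at $\Sigma w$, which has label $+1$, and let $u=\phi_\Sigma(\Sigma w)$. For $K_\Sigma$ we have $y\,g_{\mathcal R}(x)=|\langle u,\phi_\Sigma(x)\rangle|$, so
$$0\le y\,g_{\mathcal R}(x)\le1,\qquad \mathbb E_{\mathcal T}[y\,g_{\mathcal R}(x)]\ge\mathbb E_{\mathcal T}\langle u,\phi_\Sigma(x)\rangle^2\ge\lambda. \tag{1}$$
Thus $K_\Sigma$ is $(1-\lambda,1)$-good on the target, and its worst margin term is at most $1$. This is goodness in the sense of weak learning. Corollary 1 amplifies it to any $\epsilon$.

For lower bounds we allow any map $\phi$ into the unit ball of a separable Hilbert space, and define its *edge* by
$$\Gamma(\phi)=\big\|\mathbb E_{\mathcal T}[y\,\phi(x)]\big\|.$$
By (1), a $\lambda$-balanced matrix has $\Gamma(\phi_\Sigma)\ge\lambda$. A small edge rules out goodness: for $K(x,x')=\langle\phi(x),\phi(x')\rangle$, every $\mathcal R$ has $\mathcal E_{\mathcal T,\mathcal R}(K)\ge1-\Gamma(\phi)/\gamma$. For an indefinite $K$ and landmarks $\mathcal R\le\mathcal S/\tau$, the same holds with $\phi(x)=K(x,\cdot)\in L^2(\mathcal S)$ and $\gamma\sqrt\tau$ in place of $\gamma$.

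### 3.2 Balancing the target from a sample

#### 3.2.1 A single linear system

The target may have structure at arbitrarily many scales, so no fixed matrix is a useful starting point. We find one by the following procedure, in which $h\ge1$ is an integer, $m=2h+1$ and $N=md-1$.

1. Draw $z_1,\dots,z_N$ from $\mathcal T$ and uniform unit vectors $a_1,\dots,a_N\in\mathbb R^m$, all independently.
2. Find an $m\times d$ matrix $U$ of unit Frobenius norm with $a_i^\top Uz_i=0$ for all $i$.
3. With the notation $\hat x=x/|Ux|$, set $\Sigma_0=\sum_i\hat z_i\hat z_i^\top$.

Almost surely $U$ is unique up to sign, and we choose the sign at random.

**Lemma 1** (starting point). *Let $\mathcal T$ be non-degenerate, and let $\beta>0$ satisfy $N(90\beta)^h\le\delta/(8d)$. Put $P=72d^3N^{3/2}/(\beta^2\delta)$ and $\kappa=P^{5+2\log_2d}$. With probability at least $1-\delta/2$:*

*(i) $\Sigma_0$ is $P^{-4}$-balanced for $\mathcal T$;*

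*(ii) some $\frac{\beta}{3d}$-balanced matrix $\Sigma^*$ satisfies $\Sigma^*\preceq\Sigma_0\preceq\kappa\Sigma^*$.*

Two choices of parameters are useful. With $h=1$ and $\beta=\delta/(720dN)$, part (i) says that **$3d-1$ points and one linear system give a $(\delta/d)^{O(1)}$-balanced matrix**. With logarithmic $h$ and constant $\beta$, part (ii) places $\Sigma_0$ within a quasi-polynomial factor of an $\Omega(1/d)$-balanced matrix. Neither bound depends on the target.

The proof rests on an explicit formula for the law of $U$. This formula lets us replace some sample points by copies of others while keeping $U$ fixed. The removed points can then be treated as fresh draws. It follows that the sample cannot make a subspace look large unless a proportional share of the target does so too.

#### 3.2.2 Reaching the optimal order

Take $\beta=1/180$ and the least $h$ allowed by Lemma 1. Put
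$$\Lambda=540d,\qquad L=\lceil\log_{5/4}\kappa\rceil,\qquad n=\lceil12(1+4\Lambda)\ln(4dL/\delta)\rceil .$$
For $t=0,\dots,L-1$, draw fresh points $x_1,\dots,x_n$ from $\mathcal T$ and update the matrix. Then return a discounted sum of the iterates:
$$\Sigma_{t+1}=\Sigma_t+\frac{4\Lambda}{n}\sum_{i=1}^n\frac{x_ix_i^\top}{\|x_i\|_{\Sigma_t}^2},\qquad\qquad \bar\Sigma=\sum_{t=0}^{L-1}2^{-t}\Sigma_t .$$

**Theorem 2.** *This algorithm uses $O(d\log d\,\log^2(d/\delta))$ unlabeled points and $d^3\operatorname{polylog}(d/\delta)$ arithmetic operations. For every non-degenerate $\mathcal T$, with probability at least $1-\delta$,*
$$\mathbb E_{\mathcal T}\big[\phi_{\bar\Sigma}\phi_{\bar\Sigma}^\top\big]\succeq\frac{1}{6480\,d}\,I .$$
*On this event, (1) holds with $\lambda=1/(6480d)$ for all $w\neq 0$ simultaneously.*

The source does not appear in this statement, and domination is not needed. A degenerate target can be handled by replacing $x$ with $x+\eta\xi$, where $\xi$ is standard Gaussian. The averaged map $x\mapsto\mathbb E_\xi\,\phi_{\bar\Sigma}(x+\eta\xi)$ has edge at least $\lambda$ minus twice the probability that the noise changes the label. If the decision boundary has no mass, that probability vanishes as $\eta\to0$. The sample size and operation count do not depend on $\eta$.

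Because the theorem applies to every reweighting of $\mathcal T$, it can be combined with boosting [7].

**Corollary 1.** *Fix $w$, a non-degenerate $\mathcal T$ and $0<\epsilon<1$. Let $\lambda=1/(6480d)$ and $r=\lceil4\ln(1/\epsilon)/\lambda\rceil$. With probability at least $1-r\delta$, running the algorithm on $r$ reweightings of $\mathcal T$ gives matrices $\Sigma^{(1)},\dots,\Sigma^{(r)}$ such that*
$$K(x,(x',l))=K_{\Sigma^{(l)}}(x,x')$$
*is $(\epsilon,\lambda/4)$-good for $\mathcal T$ and the uniform distribution on the landmarks $(\Sigma^{(l)}w,l)$.*

Unlike Theorem 2, this construction uses $w$, through the reweightings.

### 3.3 Comparison with earlier results

Multiplicative adaptation bounds [4, 8] keep the predictor fixed and pay a divergence. Some such price is unavoidable, because no fixed embedding gives all halfspaces a uniform positive margin, even in constant dimension [9]. At the other extreme, distribution-dependent margin complexity [10] lets the embedding depend on the entire marginal, which amounts to unlimited unlabeled data. Our results locate the transition between these two settings.

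For Tyler's estimator, Franks and Moitra [11] proved a near-linear sample bound, and Lau and Ramachandran [12] removed the logarithmic factors. Both assume an elliptical distribution, whose directions become exactly uniform after a linear map. The distribution-free analysis of Diakonikolas, Kane and Tzamos [13] passes from the sample to the population by uniform convergence. The class involved has order $d^2$ parameters, so this route gives at best a quadratic bound. Outlier removal [14] gives related guarantees that depend on the bit length of the data. Strongly polynomial algorithms [15, 16] balance a given finite set to any accuracy. Our algorithm achieves only a constant factor, but it does so for the population and from a near-linear sample.

Several ingredients of our proof are classical. Tensoring with generic vectors is the standard linear representation of matroid union. The matrices used for comparison in Lemma 1 are scatter functionals of the Huber–Maronna type [17]. The second stage is a damped form of Tyler's iteration [5], and discounted sums of iterates are familiar from Perron–Frobenius theory. The new step is the choice of scales through $U$, together with the exchange argument showing that these scales generalize.

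## 4 Analysis of the number of target points

We now show that $d-1$ is exactly the number of points at which a divergence-free guarantee becomes possible.

### 4.1 A simple construction with $d-1$ points

Let $\mathcal T$ be non-degenerate and $\phi(x)=\operatorname{sign}\det(z_1,\dots,z_{d-1},x)$. For $20d$ independent points, the vectors $y_ix_i$ generate a pointed cone, which has a facet. Hence some $d-1$ of the points define a $\phi$ for which $y\phi(x)$ is constant on all the others. Since $\binom{20d}{d-1}\le55^d$, a union bound gives
$$1\le55^d\Big(\mathbb P[\Gamma(\phi)\ge\tfrac12]+2(\tfrac34)^{19d}\Big).$$
The second term contributes at most $1/2$ to the right-hand side, so $\mathbb E\,\Gamma(\phi)\ge55^{-d}/4$. This edge is small, but it does not depend on the target.

### 4.2 A lower bound below $d-1$ points

A *$(k,Q)$-procedure* is any measurable rule that builds a feature map $\phi$ from three inputs:

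- $k$ unlabeled target points;
- independent randomness;
- a message with $Q$ possible values, which may depend arbitrarily on $w$, on $\mathcal T$ and on the other inputs.

This includes training on $n_0$ labeled source points. Those points count as independent randomness, and their labels take at most $Q=(n_0+1)^d$ values.

**Theorem 3.** *Let $\mathcal S=N(0,I_d)$ and $B\ge4d$. For every $(k,Q)$-procedure there are a unit vector $w$ and a Gaussian target with $\mathrm d\mathcal T/\mathrm d\mathcal S\le B$, hence $\chi^2(\mathcal T\|\mathcal S)\le B$, such that*
$$\mathbb E\,\Gamma(\phi)\le C\sqrt{Q/\log B}\quad\text{if }k\le d-2,\qquad\qquad \mathbb E\,\Gamma(\phi)\le C\sqrt Q/B\quad\text{if }k\le d-5 .$$
*Here $C$ is an absolute constant.*

The second bound has the same dependence on $B$ as doing nothing. Under $\mathcal S$, the set $\{|\langle w,x\rangle|\le t|x|\}$ has mass $O(t\sqrt d)$. The unadapted cosine similarity therefore has edge $\Omega(1/(B\sqrt d))$ on every target in the theorem. In this sense $d-5$ target points bring no improvement, while $3d-1$ points give an inverse polynomial edge for all $B$.

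## 5 Conclusions and future perspectives

For linear labelings, a near-linear number of unlabeled target points makes the goodness of a similarity independent of the covariate shift. The resulting margin has the order that the Forster transform guarantees for a known target, and the sample size is optimal up to logarithmic factors.

Three questions remain open. We do not know whether the constant in Theorem 2 can be brought close to one with a near-linear sample. We also do not know whether Tyler's estimator itself satisfies the theorem. Finally, the edge in Section 4.1 may be far from tight, and a random hyperplane through $d-1$ target points might already have an inverse polynomial edge.

---

# Supplementary material

## 1 Proofs from Section 3

Define
$$G(\Sigma)=\mathbb E_{x\sim\mathcal T}\big[xx^\top/\|x\|_\Sigma^2\big].$$
Then $\Sigma$ is $\lambda$-balanced exactly when $G(\Sigma)\succeq\lambda\Sigma$. Since $\|x\|_\Sigma^{-2}=\min\{u^\top\Sigma u:\langle u,x\rangle=1\}$, the map $G$ is monotone, positively homogeneous and superadditive. We write $\operatorname{vol}$ for the volume of the parallelepiped spanned by a list of vectors, and $\mathbb S$ for the unit sphere of $\mathbb R^{m\times d}$, which has dimension $N$.

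We begin with the law of $U$. Call a list $v=(v_1,\dots,v_N)$ *admissible* if no vector occurs more than $m$ times and any $d$ or fewer distinct entries are linearly independent. The sample $z$ is almost surely admissible, with distinct entries.

For an admissible list, the $N$ equations $a_i^\top Uv_i=0$ are independent for almost every $a$. Indeed, independence means that some minor, which is a polynomial in $a$, does not vanish. It holds if we make equal entries adjacent and let the $a_i$ cycle through the standard basis of $\mathbb R^m$.

Moreover, $Uz_i\ne0$ almost surely. A solution vanishing at $z_i$ would be a linear map on $\mathbb R^d/\operatorname{span}(z_i)$, with $m(d-1)\le N-1$ unknowns. The same cyclic choice shows that the other equations generically force this map to be zero.

Now take the $a_i$ to be standard Gaussian, which does not change their directions, and consider the Gaussian field $X(U)=(a_i^\top Uv_i)_i$ on $\{U\in\mathbb S:Uv_i\neq0\text{ for all }i\}$. The weighted Kac–Rice formula [18, Chapter 6] states that, for measurable $\psi\ge0$,
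$$\mathbb E\sum_{U:\,X(U)=0}\psi(U,a)=\int\mathbb E\big[\psi(U,a)\,|\det \mathrm dX(U)|\ \big|\ X(U)=0\big]\,f_{X(U)}(0)\,\mathrm dU,$$
where $f_{X(U)}$ is the density of $X(U)$. Its ingredients are as follows:

- $f_{X(U)}(0)=(2\pi)^{-N/2}\prod_i|Uv_i|^{-1}$.
- Given $X(U)=0$, the $a_i$ are independent standard Gaussians in the spaces $(Uv_i)^\perp$.
- The matrices $a_iv_i^\top$ then lie in the tangent space $U^\perp$, so the Jacobian is their volume.

Suppose $\psi$ depends on the $a_i$ only through their directions. Their lengths then integrate out, and the right-hand side equals
$$2c_0\int_{\mathbb S}\mathbb E_U\big[\psi(U,a)\operatorname{vol}(a_1\hat v_1^\top,\dots,a_N\hat v_N^\top)\big]\,\mathrm dU. \tag{2}$$
Here $c_0$ depends only on $m$ and $d$. Under $\mathbb E_U$, the $a_i$ are independent uniform unit vectors of the spaces $(Uv_i)^\perp$. There are at most two zeros, so
$$p(U;v):=c_0\,\mathbb E_U\operatorname{vol}(a_1\hat v_1^\top,\dots,a_N\hat v_N^\top)\quad\text{satisfies}\quad\int_{\mathbb S}p(U;v)\,\mathrm dU\le1. \tag{3}$$
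For $v=z$ there are exactly two zeros. Hence half of (2) is the expectation of $\psi(U,a)$ in the algorithm, given $z$.

From now on the $a_i$ are unit vectors again. The matrices $b_i=a_i\hat z_i^\top$ form a basis of $U^\perp$.

**Lemma 2** (exchange). *Fix $z$ and nonzero vectors $v_1,\dots,v_r$. Given $(U,a)$, draw independent uniform unit vectors $a'_l\in(Uv_l)^\perp$ and write*
$$a'_l\hat v_l^\top=\sum_{i=1}^Nc_{li}\,b_i\qquad(1\le l\le r).$$
*For a set $I$ of $r$ indices, let $c_I$ be the corresponding square submatrix. Let $z^I$ be the list $z$ with the entries in $I$ replaced by $v_1,\dots,v_r$, and suppose it is admissible. Then for measurable $\psi\ge0$,*
$$\mathbb E\big[|\det c_I|\,\psi(U)\big]\le\int_{\mathbb S}\psi(U)\,p(U;z^I)\,\mathrm dU .$$

*Proof.* By (2), the left side equals $c_0\int\psi(U)\,\mathbb E_U[\,|\det c_I|\operatorname{vol}(b_1,\dots,b_N)]\,\mathrm dU$, where $\mathbb E_U$ also averages over the $a'_l$. Wherever $\operatorname{vol}(b_1,\dots,b_N)\neq0$, the product in brackets is the volume of the list obtained by replacing $(b_i)_{i\in I}$ with $(a'_l\hat v_l^\top)_l$. The expected volume of that list is $p(U;z^I)/c_0$. ∎

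The next two lemmas compare the sample with the population, one in each direction.

**Lemma 3.** *For an independent $x\sim\mathcal T$, we have $\mathbb E\|\hat x\|_{\Sigma_0}\le N$.*

*Proof.* Apply Lemma 2 with $r=1$, $v_1=x$ and $\psi=1$. By (3), $\mathbb E|c_{1i}|\le1$ for each $i$. Multiplying the expansion on the left by $a_1'^\top$ gives $\hat x=\sum_ic_{1i}\langle a'_1,a_i\rangle\hat z_i$. Finally, $\|\hat z_i\|_{\Sigma_0}\le1$. ∎

**Lemma 4.** *Let $1\le k\le d$ and $D=d\sqrt N/\beta$. Let $\Pi:\mathbb R^d\to\mathbb R^k$ be a linear map depending measurably on $U$ alone, with $\mathcal T\{x:|\Pi\hat x|>1\}\le\beta k/d$ for every $U$. Then*
$$\mathbb P\big[\Pi\Sigma_0\Pi^\top\succeq D^2I_k\big]\le\big(N(90\beta)^h\big)^k .$$

*Proof.* Denote the event by $\mathcal A$, and define $\theta(U,x)=\min(1,\sqrt N|\Pi\hat x|/D)$. For every $U$,
$$\mathbb E_{x\sim\mathcal T}\,\theta(U,x)\le\beta k/d+\beta/d\le2\beta k/d. \tag{4}$$

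On $\mathcal A$, the vectors $u_i=\Pi\hat z_i$ span $\mathbb R^k$. Let $\{\|u\|_W\le1\}$ be the centered ellipsoid of least volume containing them. Then $D^2I_k\preceq\sum_iu_iu_i^\top\preceq NW$, and therefore
$$\|u_i\|_W\le\theta(U,z_i)\le1. \tag{5}$$
Use coordinates on $\mathbb R^k$ that are orthonormal for $\|\cdot\|_W$. John's theorem [19] gives weights $\alpha_i\ge0$ with $\sum_i\alpha_iu_iu_i^\top=I_k$ and $\sum_i\alpha_i=k$. By the Cauchy–Binet formula,
$$1=\sum_{|J|=k}\det(u_J)^2\prod_{j\in J}\alpha_j\le\frac{k^k}{k!}\max_J\det(u_J)^2 .$$
So some set $J^*$, determined by $U$ and $z$, has $|\det u_{J^*}|\ge e^{-k/2}$.

Put $r=hk$. For each set $J$ of $k$ indices, perform the construction of Lemma 2 with $v_1,\dots,v_r$ consisting of $h$ copies of each $z_j$, $j\in J$. Call the new unit vectors $a_{j,1},\dots,a_{j,h}$ and the coefficient matrix $c^J$. Put $a_{j,0}=a_j$. Multiply the expansions on the right by $\Pi^\top$, and take their exterior product together with the matrices $a_ju_j^\top$ for $j\in J$. This gives
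$$\bigwedge_{j\in J}\bigwedge_{l=0}^ha_{j,l}u_j^\top=\sum_{|I|=r,\ I\cap J=\emptyset}\pm\det c^J_I\bigwedge_{i\in I\cup J}a_iu_i^\top. \tag{6}$$

The left side of (6) has norm at least
$$|\det u_J|^{h+1}\prod_{j\in J}\operatorname{vol}(a_{j,0},\dots,a_{j,h}).$$
To see this, apply Gram–Schmidt to $(u_j)_{j\in J}$, obtaining unit vectors $e_j$ and heights $t_j$ whose product is $|\det u_J|$. The space $\{ae_j^\top:a\in\mathbb R^m\}$ is orthogonal to all blocks before the $j$-th. The projection of the $j$-th block onto this space has volume $t_j^{h+1}\operatorname{vol}(a_{j,0},\dots,a_{j,h})$.

The vectors $a_{j,1},\dots,a_{j,h}$ are uniform in a space of dimension $2h$ that contains $a_{j,0}$. The volume of these $h+1$ unit vectors is at most $1$. Its conditional mean is therefore at least its conditional mean square, which is $\prod_{l=1}^h(1-\frac l{2h})\ge2^{-h}$.

Take $J=J^*$ in (6) and average over the new unit vectors. The left side has mean norm at least $e^{-k(h+1)/2}2^{-hk}\ge(2e)^{-r}$. Bound the right side using Hadamard's inequality and (5), and then sum over all possible values of $J^*$:
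$$(2e)^{-r}\,\mathbb P[\mathcal A]\le\sum_{|J|=k}\ \sum_{|I|=r,\ I\cap J=\emptyset}\mathbb E\Big[|\det c_I^J|\prod_{i\in I}\theta(U,z_i)\Big].$$

By Lemma 2, each term is at most
$$\mathbb E_z\int_{\mathbb S}\prod_{i\in I}\theta(U,z_i)\;p(U;z^I)\,\mathrm dU .$$
Since $I\cap J=\emptyset$, the list $z^I$ contains no $z_i$ with $i\in I$. We can integrate those points first, and (3) and (4) then bound the term by $(2\beta k/d)^r$. Since $N\le3hd$, the number of terms is at most $N^k(eN/r)^r\le N^k(3ed/k)^r$. Thus $\mathbb P[\mathcal A]\le N^k(12e^2\beta)^r$, and $12e^2<90$. ∎

**Proof of Lemma 1.** Put $\Lambda_1=3d/\beta$ and $\Lambda_2=3d\Lambda_1$. Both exceed $d$.

*Two population matrices.* For fixed $U$ and $j=1,2$, define
$$H_j(\Sigma)=\Lambda_j\,\mathbb E_{x\sim\mathcal T}\frac{\hat x\hat x^\top}{\max(1,\|\hat x\|_\Sigma^2)} .$$
These maps are continuous and monotone on positive definite matrices, and $H_1\preceq H_2$. By dominated convergence, $H_j(tI)/t\to0$ as $t\to\infty$. Likewise, by Theorem 1, $H_j(t\Sigma_F)/t\to(\Lambda_j/d)\Sigma_F$ as $t\to0$.

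Iterate both maps from the same large multiple of $I$. The iterates decrease and stay above a small multiple of $\Sigma_F$. They converge to positive definite fixed points $V_1\preceq V_2$, which depend measurably on $U$ alone. The equation $V_j=H_j(V_j)$, and its trace against $V_j^{-1}$, give
$$G(V_j)\succeq V_j/\Lambda_j,\qquad\mathcal T\{\|\hat x\|_{V_2}>1\}\le\frac d{\Lambda_2}=\frac1{3\Lambda_1}. \tag{7}$$
Choose coordinates, measurably in $U$, in which $V_1=I$ and $V_2=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with $\sigma_1\ge\dots\ge\sigma_d\ge1$. Set $\sigma_l=1$ for $l>d$.

*A lower bound on $\Sigma_0$.* By Lemma 3 and Markov's inequality, $\mathbb E_{x\sim\mathcal T}\|\hat x\|_{\Sigma_0}\le4N/\delta$ except with probability $\delta/4$. If $u^\top V_2u=1$, then $|\langle u,\hat x\rangle|\le\|\hat x\|_{V_2}$. The fixed point equation therefore yields
$$1\le\Lambda_2\,\mathbb E_{\mathcal T}|\langle u,\hat x\rangle|\le P_1\sqrt{u^\top\Sigma_0u},\qquad P_1:=4\Lambda_2N/\delta .$$
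Note that $P=2DP_1$. We have shown
$$\Sigma_0\succeq P_1^{-2}V_2. \tag{8}$$

*An upper bound on $\Sigma_0$.* For each $l\le d$, apply Lemma 4 with $k=1$ and $\Pi x=x_l/\sigma_l$. Its hypothesis follows from (7). Except with probability $\delta/8$, all $d$ events fail, so $\operatorname{tr}(V_2^{-1}\Sigma_0)\le dD^2$. Hence
$$\Sigma_0\preceq dD^2V_2. \tag{9}$$

*Comparing $V_1$ and $V_2$.* Fix $k\le d$. Suppose that $|\hat x|>2\sigma_{2k}$ and $\|\hat x\|_{V_2}\le1$. The coordinates of $\hat x$ beyond the $2k$-th then have norm at most $\sigma_{2k}$. So the first $\min(2k,d)$ coordinates carry at least three quarters of $|\hat x|^2$.

Summing the corresponding diagonal entries of $I=H_1(I)$ shows that such points have mass at most $8k/(3\Lambda_1)$. Together with (7), this gives
$$\mathcal T\{|\hat x|>2\sigma_{2k}\}\le3k/\Lambda_1=\beta k/d .$$
Lemma 4 thus applies to $\Pi x=(x_1,\dots,x_k)/(2\sigma_{2k})$. Except with probability $\delta/8$, the least eigenvalue of $\Pi\Sigma_0\Pi^\top$ is below $D^2$ for every $k\le d$. By (8), this eigenvalue is at least $\sigma_k^2/(2P_1\sigma_{2k})^2$. Hence $\sigma_k\le P\sigma_{2k}$. Chaining over $k=1,2,4,\dots$ gives $\sigma_1\le P^{1+\log_2d}$, that is,
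$$V_1\preceq V_2\preceq P^{2+2\log_2d}\,V_1. \tag{10}$$

The failure probabilities sum to $\delta/2$. We also have $dD^2P_1^2\le P^3$ and $\Lambda_2\le P$. By (7), (8) and (9),
$$G(\Sigma_0)\succeq P_1^{-2}G(V_2)\succeq\frac{\Sigma_0}{dD^2P_1^2\Lambda_2}\succeq P^{-4}\Sigma_0,$$
which is (i). Part (ii) follows from (7)–(10) with $\Sigma^*=P_1^{-2}V_1$. ∎

**Proof of Theorem 2.** We have $h=O(\log(d/\delta))$, $L=O(\log d\,\log(d/\delta))$ and $n=O(d\log(d/\delta))$. The algorithm uses $N+Ln$ points and $O(N^3+Lnd^2)$ operations, as claimed.

We use the following matrix Chernoff bound [20]. Let $X_1,\dots,X_n$ be independent copies of a positive semidefinite $d\times d$ matrix $X$, with $\mathbb EX$ invertible and $X\preceq b\,\mathbb EX$. Then their average lies between $\frac12\mathbb EX$ and $\frac32\mathbb EX$, except with probability $2de^{-n/(12b)}$.

Let $F(\Sigma)=\Sigma+4\Lambda G(\Sigma)$, which is monotone, homogeneous and superadditive. Given $\Sigma_t$, the matrix $\Sigma_{t+1}$ is an average of $n$ independent matrices with mean $F(\Sigma_t)$. Each is at most $(1+4\Lambda)\Sigma_t\preceq(1+4\Lambda)F(\Sigma_t)$. So, except with probability $\delta/2$,
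$$\tfrac12F(\Sigma_t)\preceq\Sigma_{t+1}\preceq\tfrac32F(\Sigma_t)\qquad\text{for all }t<L. \tag{11}$$

Suppose also that Lemma 1(ii) holds. Since $\Sigma^*$ is $1/\Lambda$-balanced, $F(\Sigma^*)\succeq5\Sigma^*$. The lower bound in (11) gives $\Sigma_t\succeq(5/2)^t\Sigma^*$ by induction. By the choice of $L$,
$$\Sigma_L\succeq2^L\kappa\Sigma^*\succeq2^L\Sigma_0 .$$
Superadditivity and the upper bound in (11) now yield
$$F(\bar\Sigma)\succeq\sum_{t<L}2^{-t}F(\Sigma_t)\succeq\frac23\sum_{t<L}2^{-t}\Sigma_{t+1}=\frac43\big(\bar\Sigma-\Sigma_0+2^{-L}\Sigma_L\big)\succeq\frac43\bar\Sigma .$$
Therefore $G(\bar\Sigma)\succeq\bar\Sigma/(12\Lambda)=\bar\Sigma/(6480d)$. ∎

**Proof of Corollary 1.** Let $s_0=0$. At step $l$, run the algorithm on the distribution proportional to $e^{-s_{l-1}}\mathcal T$. It is non-degenerate and can be sampled by rejection. Put
$$s_l(x)=s_{l-1}(x)+yK_{\Sigma^{(l)}}(x,\Sigma^{(l)}w).$$
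Since $e^{-t}\le1-t/2$ on $[0,1]$, (1) gives $\mathbb E_{\mathcal T}e^{-s_l}\le(1-\lambda/2)\,\mathbb E_{\mathcal T}e^{-s_{l-1}}$. By Markov's inequality, $s_r/r<\lambda/4$ on a set of mass at most $e^{-\lambda r/4}\le\epsilon$. The margin $y\,g_{\mathcal R}=s_r/r$ is nonnegative. The hinge loss is therefore at most $1$ on that set and zero elsewhere. ∎

## 2 Proof from Section 4

**Proof of Theorem 3.** A procedure can ignore points, so we may assume $k=d-2$ or $k=d-5$. For $0<\rho<1$, let $\mathcal T_{w,\rho}=N(0,I-(1-\rho^2)ww^\top)$. Its density with respect to $\mathcal S$ is
$$\rho^{-1}e^{-q\langle w,x\rangle^2/2}\le1/\rho,\qquad q=\rho^{-2}-1 .$$
Let $\psi_{w,\rho}$ be this density times $\operatorname{sign}\langle w,x\rangle$, so that $\Gamma(\phi)=\|\mathbb E_{\mathcal S}[\psi_{w,\rho}\phi]\|$.

Draw $w$ uniformly from the sphere and, independently, $\rho$ uniformly from $\{2^j/B:0\le j<\ell\}$. We take $\ell=1+\lfloor\frac12\log_2B\rfloor$ when $k=d-2$, and $\ell=1$ when $k=d-5$. In both cases $\rho^2\le1/B\le1/(4d)$. It suffices to bound the edge on average over this prior, with the procedure's randomness fixed.

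*Correlations.* Let $t=\langle w,w'\rangle$ and $s^2=1-t^2$. Multiply the law of $(\langle w,x\rangle,\langle w',x\rangle)$ under $\mathcal S$ by the two densities. The result is a centered Gaussian measure, with total mass and correlation coefficient respectively
$$\big(1-(1-\rho^2)(1-\rho'^2)t^2\big)^{-1/2}\qquad\text{and}\qquad\frac{t\rho\rho'}{\sqrt{(s^2+\rho^2t^2)(s^2+\rho'^2t^2)}} .$$
The mass is at most $1/\max(s,\rho,\rho')$, and $s^2+\rho^2t^2\ge\max(s,\rho)^2$. For Gaussians with correlation $c$, the mean product of the signs is $\frac2\pi\arcsin c$, which is at most $|c|$ in absolute value. Hence
$$\big|\mathbb E_{\mathcal S}[\psi_{w,\rho}\psi_{w',\rho'}]\big|\le\frac{\rho\rho'}{\max(s,\rho)^{3/2}\max(s,\rho')^{3/2}}. \tag{12}$$

*What the sample reveals.* Write $w=w_\parallel+w_\perp$, where $w_\parallel$ lies in the span of the sample $z$. The likelihood of $z$ depends on $w$ only through $w_\parallel$. Let $\mathcal L_\rho(z)$ be this likelihood relative to $\mathcal S^k$, averaged over $w$.

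Since $d-k\ge2$, the prior density of $w_\parallel$ is largest at zero. Replacing it by its value at zero and integrating the Gaussian factor gives
$$\mathcal L_\rho(z)\le(1-\rho^2)^{-k/2}\mathcal L_0(z)\le2\mathcal L_0(z),\qquad\mathcal L_0:=\lim_{\rho\to0}\mathcal L_\rho .$$
By Fatou's lemma, $\mathbb E_{\mathcal S^k}\mathcal L_0\le1$.

Next, write $z_i=\rho\xi_iw+\zeta_i$ with $\zeta_i\perp w$, and let $Z$ be the Gram matrix of the $\zeta_i$. Least squares gives $|w_\perp|^{-2}=1+\rho^2\xi^\top Z^{-1}\xi$. By Hotelling's identity, $\xi^\top Z^{-1}\xi$ is distributed as a ratio $\chi^2_k/\chi^2_{d-k}$ of independent variables. Since $\mathbb P[\chi^2_{d-k}\le u]\le u/2$,
$$\mathbb P\big[|w_\perp|<\tfrac12\big]\le d\,\mathbb E\rho^2. \tag{13}$$

*Bounding the edge.* For fixed $z$, let $\pi_z$ be the prior on $\omega=(w,\rho)$, multiplied by the likelihood and restricted to $|w_\perp|\ge1/2$. It gives mass at most $2\mathcal L_0(z)/\ell$ to each value of $\rho$. Under it, the direction of $w_\perp$ is uniform given $\rho$ and $w_\parallel$. For a fixed feature map, Schur's test, applied to each coordinate of $\phi$, gives
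$$\int\|\mathbb E_{\mathcal S}[\psi_\omega\phi]\|^2\,\mathrm d\pi_z(\omega)\le\Delta(z):=\sup_{\omega}\int|\mathbb E_{\mathcal S}[\psi_\omega\psi_{\omega'}]|\,\mathrm d\pi_z(\omega'),$$
where the supremum is over $|w_\perp|\ge1/2$. Summing over the $Q$ messages and using (13), we obtain
$$\mathbb E\,\Gamma(\phi)\le\sqrt{Q\,\mathbb E_{\mathcal S^k}\Delta(z)}+d\,\mathbb E\rho^2. \tag{14}$$

Let $\alpha\in[0,\pi/2]$ be the angle between the lines spanned by $w_\perp$ and $w'_\perp$. Projecting away the span of $z$ shows that $s\ge|w'_\perp|\sin\alpha\ge\frac12\sin\alpha$.

If $k=d-2$, then $\alpha$ is uniform and $s\ge\alpha/\pi$. Write $\rho_-$ and $\rho_+$ for the smaller and larger of $\rho,\rho'$. The mean of (12) over $\alpha$ is at most
$$2\rho_-\rho_+^{-1/2}\int_0^\infty\max(s,\rho_-)^{-3/2}\,\mathrm ds=6\sqrt{\rho_-/\rho_+}.$$
These terms have a bounded sum over the dyadic values of $\rho'$, so $\Delta(z)=O(\mathcal L_0(z)/\ell)$. Also $d\,\mathbb E\rho^2\le1/\ell$. The first claim follows from (14).

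If $k=d-5$, then $\alpha$ has density proportional to $\sin^3\alpha$, while (12) is at most $8B^{-2}/\sin^3\alpha$. So $\Delta(z)=O(\mathcal L_0(z)/B^2)$, and $d\,\mathbb E\rho^2\le1/B$. The second claim follows from (14). ∎
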